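# The Exact Worst-Case Relaxation Gap for Traffic Light Optimization at Protected Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial outer convexification heuristic of Göttlich, Potschka, and Ziegler relaxes the traffic light problem in two ways: the lights become fractional, and drivers are no longer obliged to move at green. We determine what this costs. The setting is the Lighthill–Whitham–Richards model on arbitrary networks with one strictly concave flux, constant turning fractions, no bounds on phase durations, and protected junctions, meaning that roads that are green together never feed the same road. To the set $\Omega$ of admissible light configurations of a junction we assign a fractional covering number $r(\Omega)\in[0,1]$. We prove that the worst ratio of the true to the relaxed optimal value, over all networks of such junctions, is exactly $r(\Omega)$. A linear program followed by a feedback rule guarantees this ratio up to an error of first order in the time step. For quadratic flux and bounded data, we obtain a trichotomy unless P = NP. The optimal value has a fully polynomial approximation scheme if $r=1$, a constant-factor approximation but no approximation scheme if $0<r<1$, and no approximation factor independent of the data bound if $r=0$. Junctions whose lights can be turned red one at a time belong to the first class. The ordinary two-phase crossing with four arms belongs to the last.

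**Key words.** traffic networks, conservation laws, partial outer convexification, vehicle holding, approximation algorithms

**AMS subject classifications.** 35L65, 49J20, 68Q17, 90B20, 90C11

## 1. Introduction

The kinematic wave model of Lighthill and Whitham [16] and Richards [18], extended to networks in [6], turns the timing of traffic lights into a mixed-integer control problem for conservation laws [9]. Göttlich, Potschka, and Ziegler [10] attack this problem by partial outer convexification (POC) [19, 20]. They list the admissible light configurations in a set $\Omega$, optimize over convex combinations of them, and round. To avoid a bilevel program, they also omit the condition that the flux through each junction be maximal. This omission is one of the three reasons they give why their method has no approximation guarantee. The other two are artificial diffusion and constants that depend on the spatial mesh.

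The omission has a side effect. Once cars may wait at a green light, a configuration can imitate each of its subsets, so the relaxed problem depends only on the maximal elements of $\Omega$. The original problem depends on all of them. We therefore ask: *for which sets $\Omega$ is the relaxation exact, and how large can its error be for the others?*

Earlier work approaches this question from two sides. The first concerns rapid switching. Hante [13] justifies POC for semilinear hyperbolic systems with distributed control. Han et al. [11] compare periodic signals with averaged ones and show that spillback can destroy convergence. Cardaliaguet, Forcadel, and Monneau [4] homogenize a periodic light at a junction of three roads. The second concerns vehicle holding in convex relaxations of the cell transmission model [26]. These relaxations are exact when enough flows can be throttled continuously [7, 8, 22]. The closest result to ours is due to Schmitt and Lygeros [21], who show that it suffices to control the flows into merges. None of these works treats the dependence on a prescribed list of configurations. The hardness theorem often quoted for signal control [17] concerns stochastic queueing networks.

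In this paper, we answer the question for protected junctions, a strictly concave flux, constant turning fractions, and unrestricted phase durations. With $J^*$ and $J^{\rm rlx}$ denoting the true and the relaxed optimal values, we show that

$$
\inf_{\text{networks of junctions of type }\Omega}\ \frac{J^*}{J^{\rm rlx}}=r(\Omega)
$$

for an explicit rational number $r(\Omega)$ defined in section 2.3. The lower bound is algorithmic and holds for the inviscid equations with arbitrary spillback (Theorem 3). The networks that give the upper bound (Theorem 7) also show that approximation is NP-hard for every $\Omega$ with $r(\Omega)<1$ (Theorem 8).

## 2. Problem formulation

We follow the model of [9, 10] and begin with the dynamics.

### 2.1. Traffic flow at protected junctions

The roads $i\in E$ are the edges of a finite directed graph and have lengths $L_i>0$. Entry roads start, and exit roads end, at the boundary of the network. All other road ends lie at junctions. On each road, $\rho_i\in[0,1]$ is an entropy solution of

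$$
\partial_t\rho_i+\partial_xf(\rho_i)=0\quad\text{on }(0,T)\times(0,L_i),\qquad \rho_i(0,\cdot)=\rho_i^0. \tag{1}
$$

We assume $f\in C^2[0,1]$, $f''<0$, and $f(0)=f(1)=0$, and we scale time so that $\max f=f(\rho^*)=1$. The quadratic flux of [10] then reads $4\rho(1-\rho)$. Entropy solutions have strong boundary traces [25], and we write $\bar\gamma_i=f(\rho_i(\cdot,0))$ and $\hat\gamma_i=f(\rho_i(\cdot,L_i))$.

The roads that end at a junction are its *approaches*. A constant fraction $d_{ij}\ge0$ of the traffic of approach $i$ turns into road $j$, where $\sum_jd_{ij}=1$. If $d_{ij}>0$, then $j$ is a *successor* of $i$. We identify a light configuration with its set of green approaches. The *type* of a junction is its family $\Omega$ of admissible configurations, and every approach must occur in one of them. The all-red configuration $\varnothing$ need not be admissible.

Two approaches *conflict* if no configuration contains both. Throughout, junctions are *protected*: approaches with a common successor conflict.

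A *light program* assigns to each junction a piecewise constant configuration with finitely many switches. We set $A_i(t)=1$ if $i$ is green and $A_i(t)=0$ otherwise. Exit roads are always green and have no successors. Let $f^+(\rho)=f(\min\{\rho,\rho^*\})$ and $f^-(\rho)=f(\max\{\rho,\rho^*\})$. Boundary data $\rho_j^{\rm in}$ on an entry road act through $\lambda_j=f^+(\rho^{\rm in}_j)$. For almost all $t$, the boundary fluxes satisfy

$$
\hat\gamma_i\le A_i,\qquad \bar\gamma_j\le\lambda_j\ \text{ on entry roads},\qquad \bar\gamma_j=\sum_i d_{ij}\hat\gamma_i\ \text{ on all other roads}. \tag{2}
$$

They are also maximal. At protected junctions and at the boundary, this means

$$
\hat\gamma_i=A_i\min\Big\{f^+(\rho_i(t,L_i)),\ \min_{j:\,d_{ij}>0}\frac{f^-(\rho_j(t,0))}{d_{ij}}\Big\},\qquad
\bar\gamma_j=\min\{\lambda_j,f^-(\rho_j(t,0))\}\ \text{ on entry roads}. \tag{3}
$$

### 2.2. The optimization problem and its relaxation

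The objective of [10] is

$$
J=\sum_{i\in E}\int_0^T\!\!\int_0^{L_i}f(\rho_i)\,dx\,dt+\sum_{j\text{ not an entry}}\int_0^T\bar\gamma_j\,dt .
$$

Let $J^*$ be its supremum over all light programs subject to (1)–(3). Let $J^{\rm rlx}$ be its supremum subject only to (1) and (2), where now $A_i=\sum_{S\ni i}\omega_S(t)$ for a measurable probability vector $\omega(t)$ on the configurations of each junction. Clearly $J^*\le J^{\rm rlx}$. Corollary 4 will show that $J^{\rm rlx}$ does not depend on the details of the convexification.

### 2.3. Selectivity of a junction type

A set $K$ of approaches is a *transversal* if it meets every connected component of the conflict graph. If that graph is connected, every nonempty set is a transversal.

For $S\in\Omega$ and a transversal $K$ with $G=S\cap K\neq\varnothing$, we ask what share of green time can be given to every member of $G$ while all lights outside $K$ stay red:

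$$
r(S,K)=\max_{\pi}\ \min_{g\in G}\sum_{R\ni g}\pi_R=\min_{w}\ \max_{R\in\Omega,\ R\subseteq K}\ \sum_{g\in R\cap G}w_g. \tag{4}
$$

Here $\pi$ ranges over nonnegative weights of total mass at most one on $\{R\in\Omega:R\subseteq K\}$, and $w$ over probability vectors on $G$. An empty maximum is zero. The second equality is linear programming duality. The *selectivity* of $\Omega$ is

$$
r(\Omega)=\min_{S,K}r(S,K).
$$

Thus $r(\Omega)=1$ if and only if there is always a configuration between $S\cap K$ and $K$. Likewise, $r(\Omega)>0$ if and only if each element of each transversal $K$ lies in a configuration contained in $K$. Table 1 lists examples, all immediate from (4).

**Table 1.** *Selectivity of some junction types.*

| $\Omega$ | $r(\Omega)$ |
|---|---|
| $\{\{1\}\}$, a fork without signals | $1$ |
| $\{\{1\},\{2\}\}$, the $2\times2$-junction of [10] | $1$ |
| any family closed under taking nonempty subsets | $1$ |
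| $\{\{0\},\{1\},\dots,\{s\},\{1,\dots,s\}\}$ with $s\ge2$ | $1/(s-1)$ |
| $\{\{\text{north},\text{south}\},\{\text{east},\text{west}\}\}$, with or without $\varnothing$ | $0$ |
| connected conflict graph, and some approach is never green alone | $0$ |

We write $\Omega^\downarrow$ for the family of all subsets of members of $\Omega$. It has the same conflict graph and gives the same $J^{\rm rlx}$ as $\Omega$, and $r(\Omega^\downarrow)=1$.

## 3. Discretization

We eliminate the densities exactly and discretize what remains, so no artificial diffusion arises.

### 3.1. Dynamic constraints in cumulative form

Consider one road, with length $L$ and initial mass $m=\int_0^L\rho^0$. Define $N$ by $\partial_tN=f(\rho)$, $\partial_xN=-\rho$, and $N(0,0)=0$. The *counts* $U(t)=N(t,0)$ and $Y(t)=N(t,L)+m$ are the numbers of cars that have entered and left the road. The first term of $J$ for this road equals $\int_0^L(N(T,x)-N(0,x))\,dx$. Put

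$$
c(t,x)=\max_{0\le\rho\le1}\big(tf(\rho)-x\rho\big),\qquad N^0(t,x)=\min_{0\le y\le L}\big(N(0,y)+c(t,x-y)\big).
$$

The function $c$ is nondecreasing and 1-Lipschitz in $t$. It satisfies $c\ge t-x\rho^*$ and $c\ge\max\{0,-x\}$, the latter with equality if $|x|\ge t\|f'\|_\infty$. Define

$$
\begin{aligned}
D(t)&=m+\min\Big\{N^0(t,L),\ \min_{0\le s\le t}\big(U(s)+c(t-s,L)\big)\Big\},\\
B(t)&=\min\Big\{N^0(t,0),\ \min_{0\le s\le t}\big(Y(s)-m+c(t-s,-L)\big)\Big\}.
\end{aligned} \tag{5}
$$

With $\tau=\min_iL_i/\|f'\|_\infty$, the inner minima may be restricted to $s\le(t-\tau)^+$.

We use the Lax–Hopf representation in the following form; see [3, 5], and [14] for the equivalence of entropy and viscosity solutions. Two nondecreasing 1-Lipschitz functions $U,Y$ vanishing at zero are the counts of an entropy solution of (1) if and only if $Y\le D$ and $U\le B$. In that case,

$$
N(t,x)=\min\Big\{N^0(t,x),\ \min_{s\le t}\big(U(s)+c(t-s,x)\big),\ \min_{s\le t}\big(Y(s)-m+c(t-s,x-L)\big)\Big\}. \tag{6}
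$$

We call a road *starved* at time $t$ if $Y(t)=D(t)<t$, and *full* if $U(t)=B(t)<t$. The next lemma is the strictly concave analogue of the link-based formulation in [12].

**Lemma 1.** *Fix a light program. Given (1) and (2), condition (3) is equivalent to the following rule for almost all $t$: a green road has $Y'=1$ unless it is starved or has a full successor, and an entry road has $U'=\lambda$ unless it is full. Problem (1)–(3) has a unique solution.*

*Proof.* Along a sequence $\varepsilon\downarrow0$, the quotient $(N(t,L-\varepsilon)-N(t,L))/\varepsilon$ tends to $\rho(t,L)$ for almost all $t$. If $Y(t)<D(t)$, the third term of (6) is the smallest near $x=L$. At $x=L-\varepsilon$ it is at least $N(t,L)+\varepsilon\rho^*$, so $\rho(t,L)\ge\rho^*$.

If $Y(t)=D(t)$, then $N(t,L)=N(s,y)+c(t-s,L-y)$ for a point $(s,y)$ on the initial line or at the entrance. The maximizer in $c(t-s,L-y)$ is at most $\rho^*$. Hence $N(t,L-\varepsilon)\le N(t,L)+\varepsilon\rho^*+o(\varepsilon)$, and $\rho(t,L)\le\rho^*$.

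Thus $f^+(\rho(t,L))$ equals $1$ on $\{Y<D\}$ and $Y'$ on $\{Y=D\}$. Symmetrically, $f^-(\rho(t,0))$ equals $1$ on $\{U<B\}$ and $U'$ on $\{U=B\}$. While $i$ is green, $U_j'=d_{ij}Y_i'$ for its successors. Moreover, a count that equals $t$ at time $t$ has derivative one there if it is differentiable. These facts give the equivalence.

Now let the lights be constant on an interval $[t_0,t_1]$ of length at most $\tau$. On it, $D$ and $B$ are determined by the counts up to $t_0$. A green road must satisfy $Y_i\le\Phi$, where $\Phi$ is the minimum of $D_i$ and of the functions $Y_i(t_0)+(B_j-U_j(t_0))/d_{ij}$ over its successors. It must also have $Y_i'=1$ on $\{Y_i<\Phi\}$. The obstacle $\Phi$ is Lipschitz and nondecreasing, and the unique 1-Lipschitz solution is

$$
Y_i(t)=\min\Big\{Y_i(t_0)+t-t_0,\ \min_{t_0\le s\le t}\big(\Phi(s)+t-s\big)\Big\}.
$$

Entries are treated in the same way with rate $\lambda$. Finitely many such intervals cover $[0,T]$. ∎

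### 3.2. Discretized optimization problem

Let $h=T/n_T$ and $t_k=kh$. As in [15], the Lax–Hopf inequalities become linear constraints. The variables are counts $u_i^k,y_i^k$ with $u_i^0=y_i^0=0$, a probability vector $\omega^k$ for each junction and step, and values $z_i(x)$ at the midpoints $x$ of $\lceil L_i/h\rceil$ equal cells of road $i$. The end of an exit road is treated as a junction of type $\{\{1\}\}$. The constraints are

$$
\begin{gathered}
0\le y_i^k-y_i^{k-1}\le h\sum_{S\ni i}\omega^k_S,\\
0\le u_j^k-u_j^{k-1}\le\int_{t_{k-1}}^{t_k}\lambda_j\,dt\ \text{ on entry roads},\qquad u_j^k=\sum_id_{ij}y_i^k\ \text{ otherwise},
\end{gathered} \tag{7}
$$

$$
y_i^k\le D_i^h(t_k),\qquad u_i^k\le B_i^h(t_k),\qquad z_i(x)\le N_i^h(T,x)-N_i(0,x). \tag{8}
$$

Here $D^h,B^h,N^h$ are given by (5) and (6), with $s$ restricted to grid points $t_l$ and $U(s),Y(s)$ replaced by $u^l,y^l$. We maximize the sum of the midpoint quadratures of the $z_i$ and of the $u_j^{n_T}$ over nonentry roads, and we call the value $J_h^{\rm LP}$.

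Sampling a relaxed solution gives a feasible point. Since $N(T,\cdot)-N(0,\cdot)$ is 1-Lipschitz,

$$
J^{\rm rlx}\le J_h^{\rm LP}+\Lambda h,\qquad\text{where }\Lambda=\sum_{i\in E}(1+L_i). \tag{9}
$$

Every inequality in (8) bounds a linear form by a nonnegative constant, because $c\ge\max\{0,-x\}$. For the forms $y_i^k-u_i^l$ and $u_i^k-y_i^l$, this constant is at least

$$
\mu=\min_{i\in E}\min\{m_i,\ L_i-m_i\}\ge0.
$$

## 4. Computation of light programs

Suppose that all junctions have selectivity at least $r\in(0,1]$. Their types may differ. Let $n$ and $n_\Omega$ bound the numbers of approaches and configurations of a junction, let $d$ be the smallest positive turning fraction, and set $\kappa=(2n_\Omega+1)h$.

The available lights may be unable to hold traffic back, so we cannot expect to reproduce the relaxed trajectory. We let traffic run ahead of the plan and only prevent an approach from getting ahead of those it competes with. Given $\theta\in[0,1]$ and margins $0\le e^0\le\dots\le e^{n_T}$, the method has four steps.

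1. **Solve** the linear program and multiply $(u,y,z)$ by $r(1-\theta)$. From now on, $u,y,z$ denote the scaled values.
2. **Round** $\omega$ at each junction to configurations $S^1,\dots,S^{n_T}$ such that $\big|\sum_{l\le k}(\omega_S^l-\mathbf 1_{S^l=S})\big|\le1$ for all $S$ and $k$. Tijdeman's algorithm [23] does this in polynomial time.
3. **Set quotas.** Start from $b_i^0=0$. Put $b_i^k=b_i^{k-1}+rh$ if $i\in S^k$ and $b_i^{k-1}+rh\le y_i^k-e^k$. Otherwise put $b_i^k=b_i^{k-1}$.
4. **Dispatch.** At time $t_{k-1}$, the *due date* of approach $i$ is $\min\{l:b_i^l>Y_i(t_{k-1})\}$, or $\infty$ if there is no such $l$. Let $K$ consist of the approaches whose due date is minimal within their component of the conflict graph. During $[t_{k-1},t_k]$, show only configurations contained in $K$, and give each member of $S^k\cap K$ green time at least $rh$.

Step 4 is a variant of the earliest due date rule from scheduling. It can be carried out because $K$ is a transversal. By Lemma 1, the closed loop generates an ordinary light program. If $r=1$, one configuration per step suffices, so the program also respects the minimum green time $h$.

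**Lemma 2.** *Suppose that $de^k\ge n\kappa$ for all $k$ and that*

$$
de^k\ge n\kappa+n(e^l+\kappa)-\theta\mu\qquad\text{whenever }t_l\le t_k-\tau. \tag{10}
$$

*Then the program generated by steps 1–4 satisfies*

$$
J\ge r(1-\theta)\max\{J_h^{\rm LP},J^{\rm rlx}\}-3n\Lambda e^{n_T}.
$$

*Proof.* The scaled values satisfy (8), with slack at least $\theta\mu$ in the inequalities for $y_i^k-u_i^l$ and $u_i^k-y_i^l$. Also, $y_i^k-y_i^{k-1}\le rh\sum_{S\ni i}\omega_S^k$. We first show that

$$
y_i^k-e^k-\kappa\le b_i^k\le y_i^k. \tag{11}
$$

The upper bound is clear. Let $l\le k$ be the last index with $b_i^l+rh>y_i^l-e^l$; the index $0$ qualifies. In steps $l+1,\dots,k$, the quota is raised whenever $i$ belongs to the rounded configuration. By step 2, $b_i^k-b_i^l\ge y_i^k-y_i^l-2n_\Omega rh$, and (11) follows.

Next we prove by induction on $k$ that

$$
Y_i(t_k)\ge b_i^k\ \text{ on all roads},\qquad U_j(t_k)\ge u_j^k-e^k\ \text{ on entry roads}. \tag{12}
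$$

This holds for $k=0$. Assume it for all $l<k$. By (11), every count at time $t_l$ is then at most $n(e^l+\kappa)$ below its planned value. We claim that

$$
D_i(t)\ge y_i^k-de^k+nh,\qquad B_i(t)\ge u_i^k-de^k+nh\qquad\text{for }t\in[t_{k-1},t_k]. \tag{13}
$$

The terms of (5) containing $N^0$ differ by at most $h$ from their values at $t_k$. In the other terms, round $s\le(t-\tau)^+$ down to a grid point $t_l$. Replacing $t-s$ by $t_k-t_l$ changes $c$ by at most $2h$. Either $l=0$, where the true and planned counts agree, or $t_l\le t_k-\tau$. In the second case, the deficit of the count exceeds the slack by at most $n(e^l+\kappa)-\theta\mu$. In both cases, the total loss is at most $2h+de^k-n\kappa$. Since $n\kappa\ge(n+2)h$, this proves (13).

If an entry road is full at some time in step $k$, then (13) gives its part of (12). Otherwise it admits the whole inflow, and its part of (12) follows from (7) and the induction hypothesis.

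Now suppose that $Y_i(t_k)<b_i^k$. Then the quota of $i$ was raised in step $k$, so $i\in S^k$ and $b_i^k\le y_i^k-e^k$. At time $t_{k-1}$, the due date of $i$ is $k$, and by induction no due date is smaller. Hence $i$ is green for a time of at least $rh$, yet discharges fewer than $rh$ cars. By Lemma 1, it is starved or has a full successor $j$ at some time $t$ in this step. The first alternative contradicts (13), because $Y_i(t)<y_i^k-e^k$.

For the second, let $i'$ be another approach that feeds $j$. It conflicts with $i$ and so lies in the same component. The due date of $i$ has never exceeded $k$. Therefore $i'$ has been green only in steps that it began with $Y_{i'}<b_{i'}^k$, which gives $Y_{i'}(t)\le y_{i'}^k+h$. It follows that

$$
U_j(t)<u_j^k-de^k+nh\le B_j(t),
$$

again a contradiction. This proves (12).

Finally, (6), (8), (11), and (12) give $N_i(T,x)-N_i(0,x)\ge z_i(x)-n(e^{n_T}+\kappa)-h$ at all midpoints. Including the quadrature error,

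$$
J\ge r(1-\theta)J_h^{\rm LP}-\Lambda\big(n(e^{n_T}+\kappa)+2h\big).
$$

The assertion follows from (9) and $3h\le\kappa\le e^{n_T}$. ∎

The use of monotonicity in cumulative counts follows [21]. Lemma 2 differs from the result there in three respects:

1. It concerns the conservation law itself, and no constant depends on a spatial mesh.
2. The controls are binary and come from a prescribed list, which need not allow stopping all traffic.
3. It remains quantitative when the relaxation is not exact.

**Theorem 3.** *Let all junctions of a network as in section 2.1 have selectivity at least $r>0$. With suitable margins, steps 1–4 generate a light program with*

$$
J\ge rJ^{\rm rlx}-3n\Lambda\kappa\,(3n/d)^{1+T/\tau}. \tag{14}
$$

*In particular, $J^*\ge rJ^{\rm rlx}$. If $\mu>0$, that is, if no road is initially completely empty or completely jammed, another choice gives*

$$
J\ge r\Big(1-\frac{2n^2\kappa}{d\mu}\Big)J^{\rm rlx}-\frac{3n^2\Lambda\kappa}{d}, \tag{15}
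$$

*with constants independent of $T$.*

*Proof.* For (14), take $\theta=0$ and $e^k=\kappa(3n/d)^{1+t_k/\tau}$. Then $de^k\ge3n\kappa$, and $de^k\ge3ne^l$ for $t_l\le t_k-\tau$, which implies (10). Letting $h\to0$ gives $J^*\ge rJ^{\rm rlx}$. For (15), take $e^k=n\kappa/d$ and $\theta=2n^2\kappa/(d\mu)$, so that $n(e^l+\kappa)\le\theta\mu$. If this $\theta$ exceeds one, every program satisfies (15). ∎

**Corollary 4.** *For arbitrary junction types, $J_h^{\rm LP}=J^{\rm rlx}+O(h)$. Moreover, $J^{\rm rlx}$ is already the supremum of $J$ when the lights stay binary and only the flux maximization at the junctions is omitted.*

*Proof.* Replace each type $\Omega$ by $\Omega^\downarrow$. This changes neither $J_h^{\rm LP}$ nor $J^{\rm rlx}$. Apply Lemma 2 with $r=1$ and the margins used for (14). The resulting traffic flow satisfies (1) and (2) for a binary program of the original network, and it satisfies (3) at the boundary. Together with (9), this proves both claims. ∎

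Thus the whole gap between $J^*$ and $J^{\rm rlx}$ is caused by omitting the flux maximization. Convexifying the lights adds nothing to it.

## 5. Worst-case networks

We now show that the factor $r$ cannot be improved. We build networks in which a light outside a given transversal $K$, if kept green too long, lets a few cars fill a small road. These cars obstruct a conflicting approach, and the obstruction later stops valuable traffic at other junctions.

### 5.1. Building blocks

A *short road* has length $\varepsilon$ and initial density $\rho^*$, so that $|U-Y|\le\varepsilon$. Both terms of (5) that come from the initial data are at least $t$. Furthermore, $c(t,x)>t-x\rho^*$ for $x\ne0$. It follows that

**(S)** a starved short road has $Y>U$ and $Y\ge\rho^*\varepsilon$, and a full short road has $U>Y$.

On a short exit road, $Y'=1$ wherever $Y<U$. Hence $Y\ge U$ throughout, and such a road is never full.

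**Lemma 5.** *Consider a path of at most $\ell$ short roads that ends with an exit road. Suppose that, during a time interval of length $s$, all its roads are green and no successor off the path is full. Suppose that the path is fed either by a boundary inflow $\lambda=1$ or by a green road that is not starved and has no full successor off the path. Then the feeding count increases by at least $s-\ell\varepsilon$.*

*Proof.* Number the roads along the path, let $Z=\max_{j\ge0}\sum_{i=1}^j(U_i-Y_i)$, and let $\phi$ be the feeding rate. If $Z=0$, the first road is not full, so $\phi=1$ and $Z'=0$ almost everywhere on this set. If $Z>0$ and $j$ attains the maximum, then by (S) road $j$ is not starved and road $j+1$, if present, is not full. Hence $Y_j'=1$. No other road feeds the path, because the junctions are protected. In both cases, $Z'\le\phi-1$ almost everywhere. Integrate and use $0\le Z\le\ell\varepsilon$. ∎

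Let $\nu=-f'(1)>1$. A *long road* with *delay* $\sigma\in[2,T]$ and *vacancy* $\eta\in[0,1]$ has length $L=\nu\sigma$. It is initially empty on $[0,\eta)$ and jammed elsewhere. Put $\psi(t,y)=c(t,-y)-y$. This function is nonincreasing in $y\ge0$, vanishes for $y\ge\nu t$, and is positive otherwise. Let

$$
\chi=\min\Big\{1,\ \min_{2\le\sigma\le T}\psi(\sigma+1,\nu\sigma)\Big\}>0.
$$

Formula (5) becomes

$$
B(t)=\min\Big\{t,\ \eta+\min_{s\le t}\big(Y(s)+\psi(t-s,L)\big)\Big\}.
$$

Indeed, the initial points $y\le\eta$ contribute $t$, and the others contribute no less than the term $s=0$. Similarly, $D(t)\ge\min\{t,m\}$, and $m\ge1$. A long road therefore has these properties:

**(L1)** $U(t)\le\eta+Y((t-\sigma)^+)$.

**(L2)** It is full only if $U(t)\ge\eta+\min\{\chi,\,Y((t-\sigma-1)^+)\}$.

**(L3)** It is not starved while $Y<1$.

A *trap* is a long exit road. By (L3) it has $Y(1)=1$, so

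**(T)** a trap admits at most $\eta$ cars up to time $\sigma$, is not full while $U<\eta$, and from time $\sigma+2$ on is not full while $U<\chi$.

### 5.2. The network

The construction takes the following input:

- a type $\Omega$ on a set $I$ of $n$ approaches and a transversal $K\ne I$;
- nonempty sets $F\subseteq G\subseteq K$ and weights $w_g\in[0,1]$ for $g\in G$;
- a graph with vertex set $\mathcal V$ and degrees at most $\Delta\ge1$, and a tolerance $\delta\in(0,1/4)$.

Set $K_0=K$. As long as $K_{a-1}\neq I$, some $p_a\in K_{a-1}$ conflicts with an approach outside $K_{a-1}$, because $K$ is a transversal. Let $H_a$ be the set of all approaches outside $K_{a-1}$ that conflict with $p_a$, and set $K_a=K_{a-1}\cup H_a$. This yields distinct approaches $p_1,\dots,p_q$ and a partition $H_1,\dots,H_q$ of $I\setminus K$.

Color the graph greedily with colors $1,\dots,\Delta+1$. Write $v\prec v'$ if the two vertices are adjacent and $v$ has the smaller color. Define

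$$
T_v=(5n+2)\operatorname{color}(v),\qquad o_a^v=T_v+1+5a\quad(0\le a\le q),\qquad T=(5n+2)(\Delta+2).
$$

The *window* of $v$ is $[T_v,T_v+1]$. With parameters $W,\alpha,\varepsilon,\gamma$ fixed below, the network consists of the following parts.

**Lines.** Each $v\in\mathcal V$ is a junction of type $\Omega$. For each $i\in I$, the line $(v,i)$ is a path of short roads that starts with an entry road, passes through $v$ as approach $i$, and ends with one exit road. If $i\in G$, its inflow $\lambda$ is one during the window of $v$ and zero otherwise, and it begins with $\lceil Ww_i\rceil$ plain junctions having one approach and one successor. If $i\notin G$, its inflow is zero. Before reaching $v$, a line passes first its forks and then its merges, as specified below.

**Traps.** For each $v$ and each $i\in H_a$, a trap with delay $o_a^v$ and vacancy $\eta=2\gamma^2T$ starts at $v$. It receives the fraction $\gamma$ of the traffic of $i$ and the fraction $\gamma^2$ of the traffic of $p_a$.

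**Probes.** For each $v\prec v'$, $g\in F$, and $1\le a\le q$, a fork on line $(v',g)$ diverts the fraction $\alpha$ into a *probe*. This is a long road with vacancy $0$ and delay $T_{v'}+1-o_a^v$. The probe joins line $(v,p_a)$ at a merge of type $\{\{1\},\{2\}\}$. At that merge, the fraction $\gamma$ of the probe's traffic enters a private *release trap* with vacancy $0$ and delay $T_v+1$.

All remaining traffic follows the lines. The network is acyclic and its junctions are protected.

We can give every junction the type $\Omega$. For a plain junction or a fork we use one approach of $\Omega$, and for a merge we use two conflicting approaches. Each unused approach becomes an empty entry road without inflow that leads to its own empty exit road. Both have length one. The proof below is unaffected: its parts (i)–(iii) assume nothing about the lights at these auxiliary junctions, and the program in (iv) remains available.

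We choose the parameters in the following order. First, $W$ is a large integer depending on $f,n,\Delta,\delta$. Every line then has at most $\ell=W+2n\Delta+2$ roads. Next we choose positive rationals $\alpha$, $\varepsilon$, and $\gamma$ such that

$$
\begin{gathered}
\alpha T<\min\Big\{\chi,\frac1{2n\Delta}\Big\},\qquad n\Delta\alpha\le\frac\delta2,\\
\ell^2\varepsilon\le\frac1{2n\Delta},\qquad\Big(n+\ell+\frac{2\ell}\alpha\Big)\varepsilon\le\frac\delta2,\qquad 2\gamma T<\min\{\rho^*\varepsilon,\chi\}.
\end{gathered} \tag{16}
$$

Let $\xi_{v,g}\in[0,1]$ be the number of cars that enter line $(v,g)$ from the boundary. Call $v$ *obstructed* if one of the traps starting at $v$ has admitted $\eta$ cars by time $T_v+1$.

**Lemma 6.** *Statements (i)–(iii) hold for every light program.*

*(i) $\big|J/W-\sum_{v}\sum_{g\in G}w_g\xi_{v,g}\big|\le\delta|\mathcal V|$.*

*(ii) If $v$ is not obstructed, then $\xi_{v,g}\le\sum_{R:\,g\in R\subseteq K}\pi_R+\delta$ for $g\in G$, where $\pi_R$ is the time for which $v$ shows $R$ during its window.*

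*(iii) If $v$ is obstructed and $v\prec v'$, then $\xi_{v',g}\le\delta$ for $g\in F$.*

*(iv) Suppose that there are configurations $R_a$ with*

$$
p_a\in R_a\subseteq K_{a-1},\qquad a=1,\dots,q. \tag{17}
$$

*Given configurations $P_v$, $v\in\mathcal V$, there is a program such that $\xi_{v',g}\ge1-\delta$ for each $v'$ and each $g\in G\cap P_{v'}$, provided that $g\notin F$ or that $P_v\subseteq K$ for all $v\prec v'$.*

*Proof.* (i) Each plain junction of line $(v,g)$ passes $\xi_{v,g}$ cars, up to an error of $\ell\varepsilon$. Together they contribute $Ww_g\xi_{v,g}$ to $J$, up to an error of $2$. The space-time integrals along a line total at most $\ell\varepsilon T\le T$. Every other junction contributes at most $nT$, and every long road at most $\nu T^2$. Their number per vertex is bounded in terms of $n$ and $\Delta$. The total error is thus at most $C(f,n,\Delta)|\mathcal V|$, and we take $W\ge C/\delta$.

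(ii) Up to time $T_v+1$, no road leaving $v$ is full. An approach $i\notin K$ has $Y_i<\eta/\gamma<\rho^*\varepsilon$ during this time, so it is not starved. By Lemma 1, its total green time equals $Y_i$ and is less than $\varepsilon$. Configurations not contained in $K$ are therefore shown for a time of at most $n\varepsilon$ in the window. Mass balance on line $(v,g)$ during the window bounds $\xi_{v,g}$ by the green time of $g$, plus the storage $\ell\varepsilon$, plus at most $n\Delta\alpha$ cars diverted at forks. Now apply (16).

(iii) Let the filled trap belong to $i\in H_a$. By (T), no car leaves approach $p_a$ during $[T_v+1,o_a^v]$. Consider the probe from line $(v',g)$ to line $(v,p_a)$. Its release trap prevents any discharge before $T_v+1$. After that time and until $o_a^v$, the cars it sends to the line must be stored between the merge and $v$. Hence its count satisfies $Y(o_a^v)\le\ell\varepsilon/(1-\gamma)\le2\ell\varepsilon$.

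By (L1), the probe admits at most $2\ell\varepsilon$ cars up to time $T_{v'}+1$. Its fork therefore passes at most $2\ell\varepsilon/\alpha$ cars by then. Mass balance gives $\xi_{v',g}\le2\ell\varepsilon/\alpha+\ell\varepsilon+n\Delta\alpha\le\delta$.

(iv) Let $v$ show $P_v$ up to time $T_v+1$, then $R_a$ during $(o_{a-1}^v,o_a^v]$, and any configuration afterwards. During $[o_{a-1}^v+2,o_{a-1}^v+3]$, the at most $n\Delta$ probes joining line $(v,p_a)$ receive green in turn, each for a time $1/(n\Delta)$. At all other times the auxiliary junctions show green to the lines.

Suppose that $P_v\subseteq K$, and consider the turn of such a probe. No member of $H_a$ has been green so far, so their traps have admitted at most $\gamma^2T<\eta$ cars and are not full. The release trap has delay at most $o_{a-1}^v$, and so has the trap belonging to $p_a$ if $p_a\notin K$. Each receives at most $2\gamma T<\chi$ cars, so by (T) neither is full. By (L3) and Lemma 5, the probe discharges at least $1/(2n\Delta)$ cars by time $o_a^v-2$. It receives at most $\alpha T$ cars in total. By (L2) and (16), it is not full at any time $t\ge T_{v'}$, where $v'$ is the vertex whose line feeds it.

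Now let $v'$ and $g$ be as in the statement. During the window of $v'$, line $(v',g)$ is green and no probe leaving it is full. If $g=p_a$, the members of $H_a$ conflict with $g$ and do not lie in $P_{v'}$, so their traps are not full either. Lemma 5 gives $\xi_{v',g}\ge1-\ell\varepsilon\ge1-\delta$. ∎

### 5.3. The exact gap

An *$\Omega$-network* is a network as in section 2.1 all of whose junctions have type $\Omega$.

**Theorem 7.** *For every flux as in section 2.1 and every type $\Omega$, the infimum of $J^*/J^{\rm rlx}$ over all $\Omega$-networks, horizons, and data with $J^{\rm rlx}>0$ equals $r(\Omega)$. The same holds for acyclic networks. In particular, the relaxation is exact on all $\Omega$-networks if and only if $r(\Omega)=1$.*

*Proof.* By Theorem 3, only the upper bound for $r=r(\Omega)<1$ remains. Choose $S,K$ with $r(S,K)=r$. Then $K\ne I$. Take $F=G=S\cap K$, an optimal $w$ in (4), and a complete graph.

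By Lemma 6(ii), an unobstructed vertex has $\sum_gw_g\xi_{v,g}\le r+\delta$. By (iii), this sum is at most $\delta$ at every obstructed vertex except the one of smallest color. With (i), we obtain

$$
J^*\le W\big((r+2\delta)|\mathcal V|+1\big).
$$

Now replace $\Omega$ by $\Omega^\downarrow$ in the same network, which leaves $J^{\rm rlx}$ unchanged. Part (iv) applies with $R_a=\{p_a\}$ and $P_v=G$, and it gives

$$
J^{\rm rlx}\ge W(1-2\delta)|\mathcal V|. \tag{18}
$$

Let $|\mathcal V|\to\infty$ and $\delta\to0$. ∎

### 5.4. Computational complexity

Let $f=4\rho(1-\rho)$. We call an instance with rational data *$\beta$-bounded* if $T$, $d$, and all $L_i$ lie in $[1/\beta,\beta]$, all initial and boundary densities are piecewise constant with at most $\beta$ pieces, and $J^{\rm rlx}\ge|E|/\beta$. The last condition serves only to convert additive errors into relative ones. The number of roads is unrestricted. To approximate $J^*$ within a factor $\varphi\le1$ means to compute a number in $[\varphi J^*,J^*]$.

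**Theorem 8.** *Fix a type $\Omega$, put $r=r(\Omega)$, and consider $\beta$-bounded $\Omega$-networks with quadratic flux.*

*(a) If $r>0$, then for each fixed $\beta$, the value $J^*$ can be approximated within the factor $r-\zeta$ in time polynomial in the input size and $1/\zeta$. Quotas for which step 4 achieves at least the computed value are obtained in the same time.*

*(b) If $r<1$, there are $\beta$ and $\zeta>0$ for which approximation within the factor $1-\zeta$ is NP-hard.*

*(c) If $r=0$, then for every $\zeta\in(0,1)$ there is a $\beta$ for which approximation within the factor $\zeta$ is NP-hard.*

*Parts (b) and (c) hold for acyclic networks.*

*Proof.* (a) Use the margins chosen for (14), with the exponents rounded up to integers. They still satisfy (10). Output $rJ_h^{\rm LP}-3n\Lambda e^{n_T}$. By Lemma 2 and (9), this number is achieved and is at least $rJ^{\rm rlx}-C(\Omega,\beta)|E|h$. Thus $n_T=O(1/\zeta)$ suffices. The coefficients of the linear program are rational and computable in polynomial time, since $c(t,x)=(4t-x)^2/(16t)$ for $|x|<4t$.

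(b), (c) Call $(G,K)$ *bad* if $K$ is a transversal, $G\subseteq K$ is a nonempty subset of some configuration $S$, and no configuration lies between $G$ and $K$. By section 2.3, bad pairs exist if $r<1$, and one with $|G|=1$ exists exactly if $r=0$. Choose a bad pair with $|G|$ minimal and, subject to this, $|K|$ maximal. Clearly $K\neq I$.

Condition (17) is immediate if $r>0$. If $r=0$, the pair $(\{p_a\},K_a)$ is not bad, by maximality. Some configuration inside $K_a$ therefore contains $p_a$. It avoids $H_a$, whose members conflict with $p_a$, so (17) holds again.

Fix $g^*\in G$. There is a configuration $R_0$ with $G\setminus\{g^*\}\subseteq R_0\subseteq K$. This follows from minimality if $|G|>1$, and otherwise we take $R_0=R_1$. Apply the construction with $F=\{g^*\}$ and $w\equiv1$ to a graph with degrees at most $\Delta$ and independence number $\iota$.

Use Lemma 6(iv) with $P_v=S$ on a maximum independent set and $P_v=R_0$ elsewhere. Then at least $(|G|-1)|\mathcal V|+\iota$ of the counts $\xi_{v,g}$ are at least $1-\delta$.

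Conversely, fix any program. By (ii) and (iii), $\sum_g\xi_{v,g}\le|G|-1+n\delta$ unless $v$ is obstructed and has no obstructed neighbor of smaller color. These exceptional vertices form an independent set. With (i), we conclude that

$$
\big|J^*/W-(|G|-1)|\mathcal V|-\iota\big|\le(n+1)\delta|\mathcal V|. \tag{19}
$$

For fixed $\Delta$ and $\delta$, the network has $O(|\mathcal V|)$ roads, and (18) holds as before. It is therefore $\beta$-bounded for some $\beta=\beta(\Omega,\Delta,\delta)$. Moreover, $\iota\ge|\mathcal V|/(\Delta+1)$.

For $\Delta=3$, approximating $\iota$ within some constant factor less than one is NP-hard [1]. By (19), sufficiently small $\delta$ and $\zeta$ give (b).

If $r=0$, then $|G|=1$. Choose $\delta$ so that the error in (19) is at most $\iota/2$. A factor $\zeta$ for $J^*$ then yields a factor $\zeta/3$ for $\iota$. For sufficiently large fixed $\Delta$ this is NP-hard [2], which proves (c). ∎

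### 5.5. A note on pruning configurations

The cost of POC grows with $|\Omega|$, which suggests keeping only the maximal configurations. For queues with unlimited storage, this does not change the stabilizable demands [24].

With finite storage the effect can be severe. Suppose that $\Omega$ is closed under nonempty subsets, has a connected conflict graph, and allows two lights to be green together. Then $r(\Omega)=1$, whereas its maximal configurations form a type of selectivity zero. Pruning leaves the relaxed value unchanged. By Theorems 7 and 8, it can lower the true value by an arbitrarily large factor, and it moves the problem from the easiest of the three classes to the hardest.

## 6. Conclusion

For protected junctions with unrestricted phase durations, the worst-case quality of the POC relaxation without flux maximization is exactly the selectivity $r(\Omega)$. A linear program and a local feedback rule guarantee this ratio up to an error of first order in the time step. For quadratic flux and bounded data, the relaxation is always exact for precisely those types that admit an approximation scheme, unless P = NP.

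The extremal networks use very short roads, small turning fractions, and the junction term of the objective, so the gap on a particular street network may be much smaller. We have not treated maximum red times or unprotected merges. For $0<r<1$, it remains open whether a polynomial algorithm can guarantee a factor better than $r$ relative to $J^*$.

## References

[1] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci., 237 (2000), pp. 123–134.

[2] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, *Derandomized graph products*, Comput. Complexity, 5 (1995), pp. 60–75.

[3] J.-P. Aubin, A. M. Bayen, and P. Saint-Pierre, *Dirichlet problems for some Hamilton–Jacobi equations with inequality constraints*, SIAM J. Control Optim., 47 (2008), pp. 2348–2380.

[4] P. Cardaliaguet, N. Forcadel, and R. Monneau, *A class of germs arising from homogenization in traffic flow on junctions*, arXiv:2311.11709, 2023.

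[5] C. G. Claudel and A. M. Bayen, *Lax–Hopf based incorporation of internal boundary conditions into Hamilton–Jacobi equation. Part I: Theory*, IEEE Trans. Automat. Control, 55 (2010), pp. 1142–1157.

[6] G. M. Coclite, M. Garavello, and B. Piccoli, *Traffic flow on a road network*, SIAM J. Math. Anal., 36 (2005), pp. 1862–1886.

[7] G. Como, E. Lovisari, and K. Savla, *Convexity and robustness of dynamic traffic assignment and freeway network control*, Transportation Res. Part B, 91 (2016), pp. 446–465.

[8] G. Gomes and R. Horowitz, *Optimal freeway ramp metering using the asymmetric cell transmission model*, Transportation Res. Part C, 14 (2006), pp. 244–262.

[9] S. Göttlich, M. Herty, and U. Ziegler, *Modeling and optimizing traffic light settings in road networks*, Comput. Oper. Res., 55 (2015), pp. 36–51.

[10] S. Göttlich, A. Potschka, and U. Ziegler, *Partial outer convexification for traffic light optimization in road networks*, SIAM J. Sci. Comput., 39 (2017), pp. B53–B75.

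[11] K. Han, V. V. Gayah, B. Piccoli, T. L. Friesz, and T. Yao, *On the continuum approximation of the on-and-off signal control on dynamic traffic networks*, Transportation Res. Part B, 61 (2014), pp. 73–97.

[12] K. Han, B. Piccoli, and W. Y. Szeto, *Continuous-time link-based kinematic wave model: Formulation, solution existence, and well-posedness*, Transportmetrica B, 4 (2016), pp. 187–222.

[13] F. M. Hante, *Relaxation methods for hyperbolic PDE mixed-integer optimal control problems*, arXiv:1509.04052, 2015.

[14] K. H. Karlsen and N. H. Risebro, *A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws*, Nonlinear Anal., 50 (2002), pp. 455–469.

[15] Y. Li, E. Canepa, and C. Claudel, *Optimal control of scalar conservation laws using linear/quadratic programming: Application to transportation networks*, IEEE Trans. Control Netw. Syst., 1 (2014), pp. 28–39.

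[16] M. J. Lighthill and G. B. Whitham, *On kinematic waves. II. A theory of traffic flow on long crowded roads*, Proc. Roy. Soc. London Ser. A, 229 (1955), pp. 317–345.

[17] C. H. Papadimitriou and J. N. Tsitsiklis, *The complexity of optimal queuing network control*, Math. Oper. Res., 24 (1999), pp. 293–305.

[18] P. I. Richards, *Shock waves on the highway*, Oper. Res., 4 (1956), pp. 42–51.

[19] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[20] S. Sager, M. Jung, and C. Kirches, *Combinatorial integral approximation*, Math. Methods Oper. Res., 73 (2011), pp. 363–380.

[21] M. Schmitt and J. Lygeros, *An exact convex relaxation of the freeway network control problem with controlled merging junctions*, Transportation Res. Part B, 114 (2018), pp. 1–25.

[22] D. Sipione, G. Como, and G. Nilsson, *A convex formulation of the multi-commodity dynamic traffic assignment*, arXiv:2603.17981, 2026.

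[23] R. Tijdeman, *The chairman assignment problem*, Discrete Math., 32 (1980), pp. 323–330.

[24] P. Varaiya, *Max pressure control of a network of signalized intersections*, Transportation Res. Part C, 36 (2013), pp. 177–195.

[25] A. Vasseur, *Strong traces for solutions of multidimensional scalar conservation laws*, Arch. Ration. Mech. Anal., 160 (2001), pp. 181–193.

[26] A. K. Ziliaskopoulos, *A linear programming model for the single destination system optimum dynamic traffic assignment problem*, Transportation Sci., 34 (2000), pp. 37–49.
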